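# Attainable Limits of Risk Ratios for Estimators Dominating the James-Stein Estimator with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the mean of $X\sim N_p(\theta,\sigma^2I_p)$ when $\sigma^2$ is unknown and an independent $S^2\sim\sigma^2\chi_n^2$ is observed. Let $n$ be fixed and let $p\to\infty$ with $\|\theta\|^2/(p\sigma^2)$ bounded. Take any estimators $\sigma d_p(X/\sigma)$ that use the true variance, and suppose that their risk ratio to $X$ tends to $r\le1$. We prove that there exist estimators free of $\sigma$, strictly dominating the James-Stein estimator for every $p\ge3$, whose risk ratio is asymptotically at most
$$\frac{2+nr}{n+2}-\frac{4n(1-r)^2}{(n+2)(n+4)(n+6)}.$$
More generally, we characterize the continuous, concave, nondecreasing functions of $r$ that can serve as such a bound. We also characterize the attainable bounds that depend only on $c=\lim\|\theta\|^2/(p\sigma^2)$. For general $d_p$ the existence proof is not constructive.

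**Keywords:** James-Stein estimator, multivariate normal distribution, quadratic risk, risk ratio, unknown variance.

## I. Introduction

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$ be independent, with $p\ge3$ and $n\ge1$. An estimator $\delta$ of $\theta$ has risk $R(\delta,\theta)=E\|\delta-\theta\|^2$ and risk ratio
$$\rho(\delta)=\frac{R(\delta,\theta)}{R(X,\theta)}=\frac{R(\delta,\theta)}{p\sigma^2}.$$
W. James and C. Stein [12] obtained $\rho<1$ with
$$\delta_{JS}=\Big(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\Big)X .$$
Its positive part $\delta_{JS}^+$ has strictly smaller risk everywhere (A.J. Baranchik [1]). Other improvements are due to T.F. Li and W.H. Kuo [15], T. Kubokawa [14], D. Benmansour and T. Mourid [4] and, for known variance, Y. Maruyama and A. Takemura [16].

Suppose that $\|\theta\|^2/(p\sigma^2)\to c$. For known variance, G. Casella and J.T. Hwang [7] found that the James-Stein ratio tends to $c/(1+c)$, and R. Beran [5] studied the optimality of this estimator in high dimension. For unknown variance and fixed $n$, D. Benmansour and A. Hamdaoui [3] obtained
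$$\lim_{p\to\infty}\rho(\delta_{JS})=\frac{c+\frac2{n+2}}{1+c}.\tag{1.1}$$

A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna [10] examined the families of [15] and [4]. Their Theorems 5 and 8 give the limit $c/(1+c)$ when $n,p\to\infty$. For fixed $n$, their Theorem 8 states the limit (1.1) for the second family. Wider shrinkage classes, with $n,p\to\infty$, are treated in [9] and [2].

C. Stein [18] showed that an estimator $X+\sigma^2g(X)$, with $g$ homogeneous of degree $-1$, keeps the fraction $n/(n+2)$ of its risk reduction when $\sigma^2$ is replaced by $S^2/(n+2)$. Thresholding rules and Bayes rules generally lack this homogeneity. In image denoising, J. Tachella, M. Davies and L. Jacques [19] and Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E.P. Simoncelli [13] treat an unknown noise level for a given signal distribution, assumed in [13] to have low intrinsic dimension.

We ask what can replace (1.1) when all estimators are allowed. Any Borel map $d:\mathbb R^p\to\mathbb R^p$ defines a known-variance estimator $\sigma d(X/\sigma)$, whose risk ratio we write $r_d(\theta/\sigma)$. We prove three results.

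First, for every $n$, the fraction $n/(n+2)$ can be kept for every $d$, up to an error $O(p^{-1/2}\log p)$ on $\|\theta\|^2/\sigma^2\le p^2$ (Theorem 2).

Second, for fixed $n$, we characterize the functions of $c$ that bound the limiting ratio of some sequence of estimators dominating $\delta_{JS}$ (Theorem 5).

Third, for fixed $n$ and bounded $\|\theta\|^2/(p\sigma^2)$, a continuous concave nondecreasing bound $\Phi(r_d)$ is attainable for every $d$ as soon as it is attainable for the known-variance James-Stein rule. This remains true if exact domination of $\delta_{JS}$ is required (Theorem 6, our main result). In particular, if $r_{d_p}\to r\le1$, then some estimators strictly dominating $\delta_{JS}$ satisfy
$$\limsup_{p\to\infty}\rho(\delta_p)\le\frac{2+nr}{n+2}-A_n(1-r)^2,\qquad A_n=\frac{4n}{(n+2)(n+4)(n+6)}.\tag{1.2}$$
For $r=c/(1+c)$ the first term equals (1.1), so (1.2) is strictly smaller. Other choices of $d_p$ give much more: for sufficiently sparse means, $r=0$ whatever the value of $c$.

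Section II fixes the notation and Section III contains the results and their proofs. Section IV gives numerical values. Three auxiliary lemmas are proved in the appendix.

## II. Preliminary

Put
$$q=p-2,\qquad \nu=\frac n{n+2},\qquad \mu=\frac\theta\sigma,\qquad\lambda=\|\mu\|^2,\qquad\beta=\frac p{p+\lambda}.$$
We say that $\delta$ *dominates* $\delta_{JS}$ if $\rho(\delta)\le\rho(\delta_{JS})$ for all $(\theta,\sigma)$, and *strictly dominates* it if the inequality is always strict. The letter $K$ denotes positive constants that do not depend on $p$, on $\mu$, or on the priors and maps $g$ used below.

The estimators we construct are *equivariant*: $\delta(tX,t^2S^2)=t\delta(X,S^2)$ for $t>0$. Their ratio depends only on $\mu$, so we compute it with $\sigma=1$. Write $Z=X-\mu$ and $V=S^2/(n+2)$. Then $V\sim\chi_n^2/(n+2)$ and $EV=EV^2=\nu$. Integration over $V$ alone is denoted by $E_V$. Set
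$$g_0(x)=-\frac{qx}{\|x\|^2},\qquad B_0=\frac q{\|X\|^2},\qquad W=VB_0,$$
so that $\delta_{JS}=X+Vg_0(X)=(1-W)X$. Chebyshev's inequality and Lemma 9 give $E(B_0-\beta)^2\to0$ uniformly in $\mu$. By Stein's identity,
$$\rho(\delta_{JS})=1-\nu\frac qpEB_0=1-\nu\beta+o(1),\tag{2.1}$$
which contains (1.1).

Let $\mathcal H$ be the set of Borel functions $h:(0,\infty)\to[0,1]$. For any Borel $h$ of polynomial growth and any $b>0$, define
$$s_h(b)=E\Big[2h(bV)-\frac{h(bV)^2}b\Big]=b-\frac{E(h(bV)-b)^2}b.\tag{2.2}$$
Dominated convergence in the density of $bV$ shows that $s_h$ is continuous. For $h\in\mathcal H$ we have $-1/b\le s_h(b)\le\min(b,2)$. The choice $h(w)=w$ gives $s_h(b)=\nu b$, and we put
$$\mathcal H_+=\{h\in\mathcal H:\ s_h(b)\ge\nu b\text{ for }0<b\le1\}.$$

Let $\mathcal G$ be the set of continuous maps $g:\mathbb R^p\setminus\{0\}\to\mathbb R^p$ such that $g(tx)=g(x)/t$ for $t>0$ and $\langle x,g(x)\rangle=-q$. For $g\in\mathcal G$, write $g$ also for $g(X)$ and put $B=\|g\|^2/q$. Then
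$$\langle g,g_0\rangle=\|g_0\|^2=qB_0,\qquad B\ge B_0,\qquad EB<\infty.$$
Expanding the square gives, for $a=h(VB)g/B$,
$$\rho(X+a)=1-\frac qpE\,s_h(B)+\frac2pE\langle Z+g,a\rangle.\tag{2.3}$$

Finally, let $T=g-Vg_0$. For square integrable $P=P(X,V)$, define the concave functional
$$Q(P)=q^{-1}E_V\big[2\langle T,P\rangle-\|P\|^2\big].$$
In the same way,
$$\rho(\delta_{JS})-\rho(\delta_{JS}+P)=\frac qpE\,Q(P)-\frac2pE\langle Z+g,P\rangle.\tag{2.4}$$

## III. Main results

### 3.1. A family with homogeneous corrections

Let $\mu$ have a finitely supported prior $\Pi$ on $\{\lambda\le\Lambda\}$. Let $J=J(\mu)$ be a label taking $N$ values on the support. With $\varphi$ the standard normal density on $\mathbb R^p$, put
$$f_j(x)=\sum_{J(\mu)=j}\Pi(\{\mu\})\varphi(x-\mu),\qquad f=\sum_jf_j,\qquad G_j=\nabla\log f_j.$$
Then $G_J(X)=-E[Z\mid X,J]$, the usual form of a Bayes rule (L.D. Brown [6]). We average $f$ over scales, as is done with a proper prior on the noise level in [13]:
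$$m(x)=\int_0^\infty t^{p-3}f(tx)\,dt,\qquad g_\Pi=\nabla\log m.$$
Away from $0$, the function $m$ is smooth, positive and homogeneous of degree $-q$. Hence $g_\Pi\in\mathcal G$.

The next lemma shows that this homogeneous map is close to the Bayes correction, whatever the prior. Its integration by parts is the one behind de Bruijn's identity [17].

**Lemma 1** *With expectations taken also over $\Pi$,*
$$E\|g_\Pi(X)-G_J(X)\|^2\le9\sqrt p\,\log\big(N(1+p+\Lambda)\big).$$

**Proof.** Write $g=g_\Pi$ and $H=N(1+p+\Lambda)\ge4$. Use polar coordinates $x=tu$ with $\|u\|=1$. Since $\nabla m(u)=\int_0^\infty t^{p-2}\nabla f(tu)\,dt$,
$$\int f\|g\|^2dx=\int m(u)\|g(u)\|^2du=\int\langle g(u),\nabla m(u)\rangle du=\int\langle g,\nabla f\rangle dx .$$
Thus $E\langle g,g-G_J\rangle=0$.

Let $\xi_j=\log(m/f_j)$ and $\xi=\xi_J(X)$. The function $\xi_j$ grows at most quadratically and has a logarithmic singularity at $0$, where its gradient $g-G_j$ is $O(1/\|x\|)$. We may therefore integrate by parts:
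$$E\|g-G_J\|^2=-\sum_j\int\langle\nabla f_j,\nabla\xi_j\rangle=\sum_j\int\xi_j\,\Delta f_j=E\big[(\|Z\|^2-p)\xi\big]\le\sqrt{2p\,E\xi^2}.\tag{3.1}$$

To bound $\xi$ from above, note that $\int m(u)\,du=E\|X\|^{-2}\le1$. Hence
$$E\frac{e^\xi}{(1+\|X\|^2)^2}=N\int m(u)\,du\int_0^\infty\frac{t\,dt}{(1+t^2)^2}\le N.$$
Hölder's inequality gives $Ee^{\xi/3}\le N^{1/3}(1+p+\Lambda)^{2/3}\le H^{2/3}$.

To bound $\xi$ from below, let $y=(1+\|x\|+\sqrt\Lambda)^2$. For $1\le t\le1+1/y$ and $\lambda\le\Lambda$,
$$\|tx-\mu\|^2-\|x-\mu\|^2=2(t-1)\langle x,x-\mu\rangle+(t-1)^2\|x\|^2\le3 .$$
So $m(x)\ge e^{-3/2}f(x)/y$. It follows that $Ee^{-\xi}\le3e^{3/2}(1+p+2\Lambda)\le27H$, and $Ee^{-\xi/3}\le3H^{1/3}$.

Consequently $e+Ee^{|\xi|/3}\le e+4H^{2/3}\le H^2$. As $\log^2$ is concave on $[e,\infty)$,
$$E\xi^2\le9E\log^2\big(e+e^{|\xi|/3}\big)\le36\log^2H.$$
Inserting this in (3.1) completes the proof. ■

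**Theorem 2** *Let $p\ge3$, $\Lambda>0$, and let $d$ be any Borel map. There is a Borel map $g$, homogeneous of degree $-1$, such that for every $n\ge1$ and every $(\theta,\sigma)$ with $\lambda\le\Lambda$,*
$$\rho\Big(X+\frac{S^2}{n+2}g(X)\Big)\le\frac{2+n\,r_d(\mu)}{n+2}+\frac{9\log(1+p+\Lambda)}{\sqrt p}.$$

**Proof.** Let $\Pi$ be finitely supported on $M=\{\mu:\lambda\le\Lambda,\ r_d(\mu)<\infty\}$, and take $N=1$. Since $X+G_J(X)$ is the posterior mean, Lemma 1 gives
$$E\|Z+g_\Pi\|^2=E\|Z+G_J\|^2+E\|g_\Pi-G_J\|^2\le p\int r_d\,d\Pi+9\sqrt p\log(1+p+\Lambda).$$
By Lemma 11, a single homogeneous $g$ satisfies
$$E\|Z+g\|^2\le p\,r_d(\mu)+9\sqrt p\log(1+p+\Lambda)\quad\text{for all }\mu\in M.$$
The estimator in the statement is equivariant. As $EV=EV^2=\nu$, its ratio is $1-\nu+\nu E\|Z+g\|^2/p$. ■

Take $\Lambda=p^2$ and let $n,p\to\infty$ at any rates, with $\lambda/p$ bounded. The limit $c/(1+c)$ of [10] can then be replaced by the upper bound $\limsup r_{d_p}$, for any $(d_p)$. Theorem 2 makes no claim of domination. From now on $n$ is fixed.

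### 3.2. A family dominating the James-Stein estimator

**Proposition 3** *If $h$ is Borel and $|h(w)|\le1+2w$, then for every $C$, uniformly on $\lambda\le Cp$,*
$$\rho\big((1-h(W))X\big)=1-s_h(\beta)+o(1).$$

**Proof.** On $\lambda\le Cp$, the variable $\langle Z+g_0,X\rangle=\langle Z,\mu\rangle+\|Z\|^2-q$ has fourth moment $O(p^2)$. Also $E\|X\|^{-4}=O(p^{-2})$ by Lemma 9. So, for $p\ge16$ and any $P$ collinear with $X$, the Cauchy-Schwarz inequality gives
$$|E\langle Z+g_0,P\rangle|\le K(E\|P\|^2)^{1/2}.\tag{3.2}$$
Apply (2.3) with $g=g_0$ and $a=-h(W)X$. Its last term tends to $0$ by (3.2), because $E\|a\|^2=O(p)$. Moreover $|s_h(b)|\le K(b+1/b)$, and both $B_0$ and $1/B_0$ are bounded in $L^2$. Hence $E\,s_h(B_0)=s_h(\beta)+o(1)$. ■

**Remark.** For $\delta_{JS}^+$ we have $h(w)=\min(w,1)$, and (2.2) gives $s_h(b)>\nu b$ on $(0,1]$. Its limit for fixed $n$ is therefore strictly below (1.1), although [10] reports the two limits as equal. For $n=2$ and $c=0$ they are $(1-e^{-2})/2$ and $1/2$.

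Convergence of ratios does not imply domination, because every improvement on $\delta_{JS}$ must also be controlled as $\lambda/p\to\infty$. We handle this with a slow cut-off, paid for by a logarithmic correction. Logarithmic improvements of the James-Stein rule appear, for known variance, in [16], and slow cut-offs are customary in admissibility proofs.

Fix $h\in\mathcal H_+$, $C>0$ and $0<\varepsilon<1/2$. For parameters $\alpha,\gamma>0$, put
$$\ell(w)=1+\max\big(0,\log(1/w)\big),\qquad k=\alpha/\ell,\qquad\eta=(1-\gamma\log\ell)^+ .$$
For $g\in\mathcal G$, define
$$D=\frac{h(VB)}Bg-Vg_0,\qquad D_0=k(W)WX,\qquad t=\min\Big(1,\frac{(4+4C)B_0}B\Big),\qquad\psi=(1-\varepsilon)\,t\,\eta(W)^2,$$
and the equivariant estimator
$$\delta_g=\delta_{JS}+P_g,\qquad P_g=(1-\varepsilon)\psi D+\varepsilon D_0.\tag{3.3}$$
We also put $Y=s_h(B\wedge1)-\nu(B_0\wedge1)$. Since $h\in\mathcal H_+$ and $B\ge B_0$, we have $0\le Y\le1$.

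**Lemma 4** *There are $\alpha\in(0,1]$, $\gamma\in(0,\varepsilon]$, $C'>C$ and $c_1>0$ such that the following hold for all $p\ge16$ and $g\in\mathcal G$.*

*(i) $E_V\|P_g\|^2\le KqB$.*

*(ii) $\rho(\delta_g)\le\rho(\delta_{JS})$ whenever $\lambda>C'p$.*

*(iii) Let $\Pi_p$ be finitely supported priors on $\{\lambda\le C'p\}$, and let $g$ depend on $p$. If, under $\Pi_p$, $E(B-1)^+\to0$ and $E\langle Z+g,P_g\rangle=o(p)$, then*
$$\int\big(\rho(\delta_{JS})-\rho(\delta_g)\big)d\Pi_p\ge E\big[(Y-3\varepsilon)^+1_{\{\lambda\le Cp\}}\big]+c_1-o(1).$$

**Proof.** We use repeatedly that
$$|\ell(bv)-\ell(b)|\le|\log v|,\qquad \frac1{1+|\log v|}\le\frac{\ell(bv)}{\ell(b)}\le1+|\log v|.\tag{3.4}$$

*Step 1: the correction.* Since $D_0=-k(W)Vg_0$ and $\langle T,g_0\rangle=(1-V)qB_0$, we have $Q(D_0)=B_0A(B_0)$, where
$$A(b)=E\big[2V(V-1)k(bV)-V^2k(bV)^2\big].$$
As $EV(V-1)=0$, the first term equals $2E[V(V-1)(k(bV)-k(b))]$. This integrand is nonnegative because $k$ is nondecreasing. In particular $A\ge-1$.

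If $b\le2$ and $1/8\le V\le1/4$, then $\ell(bV)-\ell(b)\ge\log2$ and $\ell(bV)\le4\ell(b)$. So for $b\le2$ the first term is at least $K_1\alpha/\ell(b)^2$. By (3.4), the subtracted term is at most $K_2\alpha^2/\ell(b)^2$. Here $K_1,K_2>0$ depend only on $n$. Fixing $\alpha$ small, we obtain $c_0\in(0,1]$ with
$$bA(b)\ge\frac{c_0b}{\ell(b)^2}-2b\,1_{\{b>2\}}\qquad(b>0).\tag{3.5}$$

*Step 2: the cut-off.* Let $\omega(v)=(1+|\log v|)^4$. We have
$$\|D\|^2\le2q\,h(VB)^2/B+2qV^2B,\qquad\|T\|^2\le2q(1+V^2)B.$$
Lemma 10(a) then gives a constant $K_0$, depending only on $n$, with
$$E_V\big[\omega(V)(\|D\|^2+\|T\|^2)\big]\le K_0qB.\tag{3.6}$$
Together with $\|D_0\|^2\le qV^2B$, this proves (i).

Put $y=\eta(B_0)$, $z=\eta(W)-y$ and $\psi_0=(1-\varepsilon)ty^2$. Note that $\psi_0$ does not depend on $V$. By (3.4), $z^2\le\gamma^2\omega(V)/\ell(B_0)^2$. Since $t,\eta\le1$,
$$\psi^2\le(1-\varepsilon)^2t(y+z)^2\le(1-\varepsilon)t\Big[\big(1-\tfrac\varepsilon2\big)y^2+\tfrac2\varepsilon z^2\Big].$$
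Since $\psi-\psi_0=(1-\varepsilon)t(2yz+z^2)$,
$$2|\psi-\psi_0|\,\|D\|\,\|T\|\le(1-\varepsilon)t\Big[\tfrac\varepsilon2y^2\|D\|^2+\tfrac8\varepsilon z^2\|T\|^2+z^2(\|D\|^2+\|T\|^2)\Big].$$
These two inequalities yield
$$(\psi_0-\psi^2)\|D\|^2+2(\psi-\psi_0)\langle T,D\rangle\ge-\tfrac9\varepsilon\,tz^2(\|D\|^2+\|T\|^2).$$
Applying $q^{-1}E_V$ to the left side gives $Q(\psi D)-\psi_0Q(D)$. By (3.6) and $tB\le(4+4C)B_0$,
$$Q(\psi D)\ge\psi_0Q(D)-\frac{9K_0(4+4C)\gamma^2}\varepsilon\,\frac{B_0}{\ell(B_0)^2}.$$

Choose $\gamma\le\varepsilon$ so small that the last coefficient is at most $\varepsilon c_0/2$ and $\eta(1/(2+2C))^2\ge1-\varepsilon$. Direct expansion gives $Q(D)=s_h(B)-\nu B_0$. By the concavity of $Q$ and (3.5),
$$Q(P_g)\ge\tau\,\big(s_h(B)-\nu B_0\big)+\frac{\varepsilon c_0}2\,\frac{B_0}{\ell(B_0)^2}-2B_01_{\{B_0>2\}},\tag{3.7}$$
where $\tau=(1-\varepsilon)\psi_0\in[0,1]$. On the event $\Omega=\{B_0\ge1/(2+2C),\ B\le2\}$ we have $t=1$, so $\tau\ge1-3\varepsilon$ there.

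*Step 3: proof of (ii).* The function $b/\ell(b)^2$ is increasing, and Markov's inequality gives $P(B_0\ge\beta/4)\ge1/2$. Therefore
$$E\frac{B_0}{\ell(B_0)^2}\ge\frac\beta{K\ell(\beta)^2}.\tag{3.8}$$
The divergence of $D_0$ in $x$ is $qWk(W)-2W^2k'(W)$. Near $0$, $D_0$ is $O(\|x\|^{-1})$ and its derivatives are $O(\|x\|^{-2})$, so Stein's identity applies. With (3.5), (3.8) and Lemma 9, it gives
$$\rho(\delta_{JS})-\rho(\delta_{JS}+D_0)=\frac qpE[B_0A(B_0)]+\frac4pE[W^2k'(W)]\ge\frac\beta{K\ell(\beta)^2}-16\beta^2 .$$

The function $\eta$ vanishes on some interval $(0,w_0]$, and $\|D\|\le(1+1/W)V\sqrt{qB_0}$. Hence, by Lemma 9,
$$E\|\psi D\|^2\le(1+1/w_0)^2q\,E\big[V^2B_0(W/w_0)^3\big]\le Kp\beta^4.$$
As $\rho(\delta_{JS})\le1$, this implies $\rho(\delta_{JS}+\psi D)\le\rho(\delta_{JS})+K\beta^2$. By convexity of the loss,
$$\rho(\delta_{JS})-\rho(\delta_g)\ge\frac\beta{K\ell(\beta)^2}-K\beta^2.$$
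The right side is positive for $\beta<1/(1+C')$ if $C'$ is large enough.

*Step 4: proof of (iii).* Here $EB$ is bounded and $|Q(P_g)|\le KB$. By (2.4), the left side of (iii) is $E\,Q(P_g)+o(1)$.

On $[1,\infty)$ the function $s_h$ is bounded and continuous, and $E(B_0-1)^+\le E(B-1)^+\to0$. So the first term of (3.7) has expectation $E[\tau Y]+o(1)$, and the last has expectation $o(1)$. We have $\tau Y\ge0$ everywhere and $\tau Y\ge(Y-3\varepsilon)^+$ on $\Omega$. Also $P(\Omega^c,\ \lambda\le Cp)\to0$. Finally, by (3.8) and $\beta\ge1/(1+C')$, the middle term has expectation at least a constant $c_1>0$. ■

**Theorem 5** *Fix $n\ge1$.*

*(a) For each $h\in\mathcal H_+$ there are estimators $\delta_p$, strictly dominating $\delta_{JS}$ for every $p\ge3$, such that whenever $\lambda/p\to c\in[0,\infty)$,*
$$\lim_{p\to\infty}\rho(\delta_p)=1-s_h\Big(\frac1{1+c}\Big).$$

*(b) Let $\delta_p$ be any estimators based on $(X,S^2)$, and let $L:[0,\infty)\to\mathbb R$. Suppose that $\limsup\rho(\delta_p)\le L(c)$ whenever $\sigma$ is fixed and $\lambda/p\to c$. Then some $h\in\mathcal H$ satisfies $L(c)\ge1-s_h(1/(1+c))$ for all $c\ge0$. If the $\delta_p$ dominate $\delta_{JS}$, one can take $h\in\mathcal H_+$.*

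**Proof.** (a) For an integer $j\ge3$, use (3.3) with $\varepsilon=1/j$, $C=j$ and $g=g_0$. The estimator is $(1-h_j(W))X$, where
$$h_j(w)=w+(1-\varepsilon)^2\eta(w)^2(h(w)-w)-\varepsilon k(w)w.$$
By (3.2), Lemma 4(iii) applies to every sequence of point masses in $\{\lambda\le C'p\}$. With Lemma 4(ii), this gives domination for all large $p$.

We have $|h_j(w)|\le1+2w$, and $h_j\to h$ pointwise. So $s_{h_j}\to s_h$ uniformly on compact subsets of $(0,1]$. Using Proposition 3, choose an increasing sequence $p_j$ such that, for $p\ge p_j$, the $j$-th estimator dominates $\delta_{JS}$ and has ratio within $1/j$ of $1-s_{h_j}(\beta)$ on $\lambda\le jp$.

Let $\tilde\delta_p$ be the $j$-th estimator for $p_j\le p<p_{j+1}$, and let $\tilde\delta_p=\delta_{JS}$ for $p<p_3$. Put
$$\delta_p=(1-1/p)\tilde\delta_p+\delta_{JS}^+/p.\tag{3.9}$$
This changes the ratio by $O(1/p)$ and, by convexity, makes the domination strict.

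(b) Fix $c$ and put $b=1/(1+c)$. Take $\sigma^2=b$ and the prior $\theta\sim N_p(0,(1-b)I_p)$. Let $\bar\delta_p$ be the projection of $\delta_p$ on the centred ball of radius $\sqrt p$.

The shell $|\,\|\theta\|^2/p-(1-b)|\le p^{-1/4}$ has prior probability tending to $1$, and $\lambda/p\to c$ uniformly on it. For large $p$ it lies in the ball, so projection does not increase the loss there. Off the shell the loss is at most $(\sqrt p+\|\theta\|)^2$, which contributes $o(p)$. Thus the Bayes ratio of $\bar\delta_p$ has upper limit at most $L(c)$.

Marginally $X\sim N_p(0,I_p)$, and $X$ is independent of $S^2/(n+2)$, which has the law of $bV$. The posterior mean is $(1-b)X$. Hence the Bayes ratio equals
$$1-b+\frac{E\|\bar\delta_p-(1-b)X\|^2}{pb}.$$
Define, with $X\sim N_p(0,I_p)$,
$$u_p(w)=1-p^{-1}E\big\langle\bar\delta_p(X,(n+2)w),X\big\rangle,$$
and let $h_p$ be the truncation of $u_p$ to $[0,1]$. These functions do not depend on $b$. By the Cauchy-Schwarz inequality,
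$$E\|\bar\delta_p(X,(n+2)w)-(1-b)X\|^2\ge p\,(u_p(w)-b)^2\ge p\,(h_p(w)-b)^2 .$$
So the Bayes ratio is at least $1-s_{h_p}(b)$.

A subsequence of $(h_p)$ converges weak-star in $L^\infty(0,\infty)$ to some $h\in\mathcal H$. For each $b$, it then converges weakly in $L^2$ of the law of $bV$. Lower semicontinuity of the norm in (2.2) gives $1-s_h(b)\le L(c)$.

Under domination, (2.1) allows us to replace $L(c)$ by $\min(L(c),1-\nu b)$. The resulting $h$ belongs to $\mathcal H_+$. ■

### 3.3. Families built on arbitrary known-variance estimators

Let $\Phi:[0,1]\to\mathbb R$. We say that estimators $\delta_p(X,S^2)$ *attain $\Phi$ for the sequence $(d_p)$* if, for every $C>0$,
$$\limsup_{p\to\infty}\ \sup_{(\theta,\sigma):\,\lambda\le Cp}\Big\{\rho(\delta_p)-\Phi\big(r_{d_p}(\mu)\wedge1\big)\Big\}\le0 .$$

The proof below divides a score by its squared norm. In [19], the score of a given signal distribution is divided by its mean squared norm, which corresponds to $h\equiv1$.

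**Theorem 6** *Fix $n\ge1$, and let $\Phi$ be continuous, concave and nondecreasing. The following are equivalent.*

*(a) $\Phi$ can be attained for every sequence of Borel maps $(d_p)$.*

*(b) $\Phi$ can be attained for the James-Stein rules $d_p(x)=(1-(p-2)/\|x\|^2)x$.*

*(c) There is $h\in\mathcal H$ such that*
$$\Phi(1-b)\ge1-b+\frac{E(h(bV)-b)^2}b\qquad(0<b\le1).$$

*The equivalence also holds when the attaining estimators must dominate $\delta_{JS}$ for every $p\ge3$ and $\mathcal H$ is replaced by $\mathcal H_+$. In that case they can be chosen equivariant and strictly dominating.*

**Proof.** Clearly (a) implies (b). For the James-Stein rules, $r_{d_p}\to c/(1+c)$ when $\lambda/p\to c$. So (b) implies (c), in both versions, by Theorem 5(b) with $L(c)=\Phi(c/(1+c))$.

Assume (c). The function $\Gamma(b)=1-\Phi(1-b)$ is continuous, convex and nondecreasing on $[0,1]$, and $\Gamma\le s_h$ on $(0,1]$. Put $u(\mu)=(1-r_{d_p}(\mu))^+$.

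*Step 1: an inequality for all priors.* Fix $C'>0$. Take any finitely supported priors $\Pi_p$ on $\{\lambda\le C'p\}$ and any sets $F=F_p\subset\mathbb R^p$. Let $g=g_{\Pi_p}$. Define $J=\lfloor pu(\mu)\rfloor$ on $F$ and $J=-1$ off $F$. Then $N\le p+2$, and Lemma 1 gives
$$E\|g-G_J\|^2=O(\sqrt p\log p).\tag{3.10}$$

Put $\tilde B=\|G_J\|^2/q$. By Jensen's inequality, $\tilde B\le E[\|Z\|^2\mid X,J]/q$, and so
$$E(\tilde B-1)^+\le E(\|Z\|^2/q-1)^+\to0.$$
With (3.10), this gives
$$E|B-\tilde B|\to0,\qquad E(B-1)^+\to0.\tag{3.11}$$
Moreover, for any $P(X,V)$ with $E\|P\|^2=O(p)$, conditioning on $(X,V,J)$ gives
$$E\langle Z+g,P\rangle=E\langle g-G_J,P\rangle=o(p).\tag{3.12}$$

Given $J$, the posterior mean is at least as good as $d_p$. Therefore
$$p-qE[\tilde B\mid J]=E\big[\|Z+G_J\|^2\mid J\big]\le pE[r_{d_p}(\mu)\mid J].$$
If $J\ge1$, then $r_{d_p}(\mu)\le1-J/p$, so $E[\tilde B\mid J]\ge J/p$. This last bound is trivial for $J=0$. Hence, on $F$,
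$$E[\tilde B\wedge1\mid J]\ge u(\mu)-\frac1p-E[(\tilde B-1)^+\mid J].$$
We now use the uniform continuity, convexity and monotonicity of $\Gamma$, and the fact that $1_F$ is a function of $J$:
$$\begin{aligned}E[s_h(B\wedge1)1_F]&\ge E[\Gamma(\tilde B\wedge1)1_F]-o(1)\\&\ge E\big[\Gamma(E[\tilde B\wedge1\mid J])1_F\big]-o(1)\\&\ge\int_F\Gamma(u)\,d\Pi_p-o(1).\end{aligned}\tag{3.13}$$
The sequences were arbitrary, so the errors are uniform in $\Pi_p$ and $F_p$.

*Step 2: the version without domination.* Fix $C,\varepsilon>0$, and apply Step 1 with $C'=C$ and $F=\mathbb R^p$. Let $a=h(VB)g/B$. The function $s_h$ is bounded, since $s_h\ge\Gamma$ on $(0,1]$. Thus
$$E_V\|a\|^2=q\big(2E_Vh(VB)-s_h(B)\big)\le Kq.$$
By (2.3) and (3.11)–(3.13), for all large $p$ and all finitely supported $\Pi$ on $\{\lambda\le Cp\}$,
$$\int\rho(X+a)\,d\Pi\le\int\big(\Phi(1-u)+\varepsilon\big)\,d\Pi.$$
Lemma 11 gives a single equivariant estimator with $\rho\le\Phi(1-u)+\varepsilon$ on $\{\lambda\le Cp\}$. Letting $C\to\infty$ and $\varepsilon\to0$ slowly with $p$, as in Theorem 5(a), proves (a).

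*Step 3: the version with domination.* Let $h\in\mathcal H_+$. Fix $C>0$ and $0<\varepsilon<1/2$, and take $C'$ and $c_1$ from Lemma 4. Define
$$F=\{\mu:\lambda\le Cp,\ \Phi(1-u)+3\varepsilon<\rho(\delta_{JS})\},\qquad U=\begin{cases}\Phi(1-u)+3\varepsilon&\text{on }F,\\ \rho(\delta_{JS})&\text{off }F.\end{cases}$$
Let $\Pi$ be finitely supported on $\{\lambda\le C'p\}$, and let $g=g_\Pi$. The hypotheses of Lemma 4(iii) hold by (3.11), (3.12) and Lemma 4(i). With (3.13) and (2.1), we obtain, uniformly in $\Pi$,
$$\begin{aligned}\int\big(\rho(\delta_{JS})-\rho(\delta_g)\big)d\Pi&\ge\int_F\big(\Gamma(u)-\nu\beta-3\varepsilon\big)d\Pi+c_1-o(1)\\&=\int\big(\rho(\delta_{JS})-U\big)d\Pi+c_1-o(1).\end{aligned}$$
Thus $\int\rho(\delta_g)\,d\Pi\le\int U\,d\Pi$ for all large $p$, the threshold being independent of $\Pi$.

Now let $\Pi$ be finitely supported anywhere in $\mathbb R^p$. Build $g$ from its normalized restriction to $\{\lambda\le C'p\}$, or take $g=g_0$ if this set has mass zero. Outside this set, $\rho(\delta_g)\le\rho(\delta_{JS})=U$ by Lemma 4(ii). So again $\int\rho(\delta_g)\,d\Pi\le\int U\,d\Pi$.

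By Lemma 11, some equivariant estimator satisfies $\rho\le U$ on all of $\mathbb R^p$. It dominates $\delta_{JS}$, and it satisfies $\rho\le\Phi(1-u)+3\varepsilon$ on $\{\lambda\le Cp\}$. The diagonal choice of Theorem 5(a), followed by (3.9), completes the proof. ■

**Corollary 7** *Fix $n\ge1$ and any sequence of Borel maps $(d_p)$. There are estimators $\delta_p(X,S^2)$, strictly dominating $\delta_{JS}$ for every $p\ge3$, such that (1.2) holds along every sequence of parameters with $\lambda/p$ bounded and $r_{d_p}(\mu)\to r\le1$.*

**Proof.** Consider
$$h_*(w)=w-\frac{2(n+2)}{(n+4)(n+6)}\,w^2,$$
which is the limiting shrinkage function of the Li-Kuo estimator [15] with exponent $4$. We have
$$EV^3-EV^2=\frac{2n}{(n+2)^2},\qquad EV^4=\frac{n(n+4)(n+6)}{(n+2)^3}.$$
Hence $s_{h_*}(b)=\nu b+A_n(2b^2-b^3)\ge\nu b+A_nb^2$ on $(0,1]$. By (2.2), truncating $h_*$ to $[0,1]$ does not decrease $s_{h_*}$ there, and so gives an element of $\mathcal H_+$. Apply Theorem 6 to $\Phi(r)=1-\nu(1-r)-A_n(1-r)^2$. ■

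**Corollary 8** *Fix $n\ge1$.*

*(a) The largest $\zeta$ such that $\Phi(r)=1-\zeta(1-r)$ can be attained for every $(d_p)$ is $n/(n+2)$.*

*(b) The smallest $\kappa$ such that $\Phi(r)=r+\kappa$ can be attained for every $(d_p)$, with no requirement of domination, is*
$$\kappa_n=\min_{h\in\mathcal H}\ \sup_{0<b\le1}\frac{E(h(bV)-b)^2}b .$$
*Moreover $0<\kappa_n<2/(n+2)$, and $n\kappa_n\to2$ as $n\to\infty$.*

**Proof.** (a) Corollary 7 attains $\zeta=\nu$. By Theorem 6, a larger $\zeta$ would require $s_h(b)\ge\zeta b$ on $(0,1]$ for some $h\in\mathcal H$. This contradicts Lemma 10(b) for large $x$.

(b) The minimum exists by the weak-star argument of Theorem 5(b), and the formula follows from Theorem 6. The proof of Corollary 7 gives
$$\kappa_n\le\max_{0\le b\le1}\Big(\frac{2b}{n+2}-A_nb^2\Big)<\frac2{n+2}.$$
A minimizer satisfies $s_h(b)/b\ge1-\kappa_ne^x$ on $[e^{-x},1]$. By Lemma 10(b),
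$$\kappa_n\ge e^{-x}\Big(\frac2{n+2}-\frac{160}{(n+2)^2x^2}\Big).$$
A large $x$ gives $\kappa_n>0$, and $x=n^{-1/3}$ gives the limit. ■

## IV. Numerical illustration

Let $d_p$ be soft thresholding at level $\sqrt{2\log p}$. D.L. Donoho and I.M. Johnstone [8, Theorem 1] proved that
$$p\,r_{d_p}(\mu)\le(2\log p+1)\Big(1+\sum_i\min(\mu_i^2,1)\Big).$$
Thus $r=0$ when $\theta$ has $o(p/\log p)$ nonzero coordinates. For such means, Corollary 7 gives the bound $2/(n+2)-A_n$ for every $c$, whereas (1.1) tends to $1$ as $c$ grows.

The table evaluates (1.1) and (1.2) to three decimals; it involves no simulation. The value $r=1/2$ corresponds to the James-Stein rule at $c=1$.

| $n$ | (1.1), $c=1$ | (1.2), $r=1/2$ | (1.2), $r=1/4$ | (1.2), $r=0$ |
|---|---|---|---|---|
| 1 | 0.833 | 0.824 | 0.729 | 0.629 |
| 2 | 0.750 | 0.740 | 0.602 | 0.458 |
| 10 | 0.583 | 0.580 | 0.367 | 0.152 |

## V. Appendix

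**Lemma 9** *For $p\ge16$ and $j=1,\dots,4$, we have $EB_0^j\le(4\beta)^j$.*

**Proof.** With $I$ a Poisson variable of mean $\lambda/2$,
$$E\|X\|^{-2j}=E\prod_{i=1}^j(p+2I-2i)^{-1}.$$
This is at most $(2/p)^j$. It is also at most $2^{-j}E[((I+1)\cdots(I+j))^{-1}]\le\lambda^{-j}$. Finally, $\min(2,p/\lambda)\le4\beta$. ■

**Lemma 10** *(a) If $h\in\mathcal H_+$, then $E[(1+|\log V|)^4h(bV)^2]\le Kb^2$ for all $b>0$, with $K$ depending only on $n$.*

*(b) If $h\in\mathcal H$ and $x>0$, then*
$$\min_{e^{-x}\le b\le1}\frac{s_h(b)}b\le\nu+\frac{160}{(n+2)^2x^2}.$$

**Proof.** (a) For $b\le1$, the inequality $s_h(b)\ge0$ and (2.2) give $Eh(bV)^2\le4b^2$. This bound is trivial for $b>1$. The density $f_V$ of $V$ is bounded below on $[1,2]$, so $\int_1^2h(bv)^2dv\le Kb^2$ for all $b>0$. By rescaling,
$$\int_{2^j}^{2^{j+1}}h(bv)^2dv\le K8^jb^2\qquad(j\in\mathbb Z).$$
It remains to sum over $j$, using
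$$\sum_{j\in\mathbb Z}8^j\sup_{2^j\le v\le2^{j+1}}(1+|\log v|)^4f_V(v)<\infty.$$

(b) We use the differential inequality method of J.L. Hodges and E.L. Lehmann [11]. Put $b=e^z$, $\Xi=V-h(bV)/b$ and $y(z)=E\,\Xi$. Differentiating the density of $bV$ gives $y'=\frac{n+2}2E[\Xi(V-1)]$. Hence
$$\frac{s_h(b)}b=1-E(V-1-\Xi)^2\le\nu+\frac{4y'}{n+2}-y^2.$$
Suppose that $s_h(b)/b\ge\nu+\zeta$ on $[e^{-x},1]$, with $\zeta>0$. Then $\arctan(y/\sqrt\zeta)$ has derivative at least $(n+2)\sqrt\zeta/4$ on $[-x,0]$. Its increase is less than $\pi$, so $(n+2)^2x^2\zeta\le16\pi^2<160$. ■

The last lemma is a form of the minimax theorem of A. Wald [20]. Let $\mathcal A$ be either the space of Borel maps $a(x,v)$ with $a(tx,t^2v)=t\,a(x,v)$ for $t>0$, or the space of Borel maps of $x$ alone that are homogeneous of degree $-1$. Put $\rho_\mu(a)=E\|Z+a(\mu+Z,V)\|^2/p$.

**Lemma 11** *Let $M\subset\mathbb R^p$ and $U:M\to\mathbb R$. Suppose that, for each finitely supported probability $\Pi$ on $M$, some $a\in\mathcal A$ with everywhere finite $\rho_\mu(a)$ satisfies $\int\rho_\mu(a)\,d\Pi\le\int U\,d\Pi$. Then some $a\in\mathcal A$ satisfies $\rho_\mu(a)\le U(\mu)$ for all $\mu\in M$.*

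**Proof.** We may assume that $M$ contains a point $\mu_0$. The elements of $\mathcal A$ that are square integrable under $\mu_0$ form a closed subspace $\mathcal A_0$ of $L^2$. Indeed, a convergent sequence has an almost everywhere convergent subsequence, and its pointwise limit, set to $0$ where it does not exist, belongs to $\mathcal A$.

For $\mu\in M$ and $\varepsilon>0$, the set
$$\mathcal K_{\mu,\varepsilon}=\{a\in\mathcal A_0:\rho_\mu(a)\le U(\mu)+\varepsilon\}$$
is convex. It is closed by Fatou's lemma, since all the laws of $(X,V)$ are equivalent. It is therefore weakly closed. The set $\mathcal K_{\mu_0,1}$ is also bounded, hence weakly compact. So it suffices to show that $\bigcap_{\mu\in F}\mathcal K_{\mu,\varepsilon}$ is nonempty for every $\varepsilon>0$ and every finite $F\subset M$ containing $\mu_0$.

Suppose that it is empty. The vectors of $\mathbb R^F$ lying coordinatewise above some $(\rho_\mu(a))_{\mu\in F}$ form a nonempty convex set. This set is disjoint from the open orthant $\{y:y_\mu<U(\mu)+\varepsilon\text{ for all }\mu\in F\}$. A separating hyperplane gives a probability $\Pi$ on $F$ with $\int\rho_\mu(a)\,d\Pi\ge\int U\,d\Pi+\varepsilon$ for every $a\in\mathcal A$ whose risk is finite on $F$. This contradicts the hypothesis. ■

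## VI. Conclusion

For fixed $n$, the limit (1.1) is not optimal among estimators dominating $\delta_{JS}$. The attainable bounds in terms of $c$ are given exactly by a scalar problem, namely estimating $b\in(0,1]$ from $b\chi_n^2$. When $\|\theta\|^2/(p\sigma^2)$ is bounded, the same problem gives exactly the continuous concave nondecreasing bounds that can be guaranteed relative to all known-variance estimators $\sigma d_p(X/\sigma)$.

The optimality in Theorem 6 concerns bounds valid for every $(d_p)$, and a particular sequence may allow more. Domination is proved here only for fixed $n$, and the estimators of Theorems 2 and 6 come from a compactness argument. Computable versions, and the extension to spherically symmetric errors suggested in [10], remain open questions.
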